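# One Model per Pattern: The Exponential Price of Missing Modalities in Symile

Claude

*Autonomous unpublished manuscript*

## Abstract

Symile learns one embedding per modality and scores a tuple with a multilinear inner product. An absent modality is replaced by a special token, so that one model can serve every pattern of missingness. We determine the worst-case exponent of the embedding dimension that this requires. Suppose that $M$ query modalities and a target are each missing independently with probability $p$, and consider the population contrastive loss with independent negatives. We construct noisy XOR sources, with one-bit query modalities and an $O(M)$-bit target, on which any single pattern can be modeled almost optimally in dimension $O(M^2)$. Yet a shared model needs dimension $2^{\Omega(M)}$ to beat a constant score by more than an exponentially small amount. For any small $\varepsilon>0$, a source tuned to $p$ and $\varepsilon$, with constant-size query modalities, raises this bound to $2^{(h(p)-\varepsilon)M}$, where $h$ is the binary entropy. Concatenating one model per typical pattern attains the exponent $h(p)$. The lower bounds hold for all encoders, temperatures and numbers of negatives, even if the query modalities are fused by an arbitrary network.

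## 1 Introduction

Contrastive models such as CLIP [1] encode each modality separately, so candidates can be embedded once and reused for every query. Symile, introduced by Saporta, Puli, Goldstein and Ranganath [2], keeps this property while capturing higher-order information among many modalities. It maximizes a lower bound on total correlation, using the multilinear inner product (MIP) as its scoring function.

With many modalities, complete samples become rare. Saporta et al. address this by giving each encoder an input that signals absence, with the aim of modeling the dependence among whichever modalities are present. This changes neither the loss nor the scoring function. It also appears to avoid the cost of fitting a separate model to every subset of the modalities.

In this paper, we show that in the worst case this cost reappears in the embedding dimension, with the same exponent. The encoder of the target does not know which query modalities are missing. It must therefore prepare features for every pattern, and there are simple sources on which almost none of these features can be shared.

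**Lower bound contributions.** We generalize the XOR example of [2] from one parity check to a linear code, and add a fixed fraction of mismatched samples. Every pattern of this source is easy on its own. When modalities are missing independently at any fixed rate $p$ that the code tolerates, every shared model of subexponential dimension captures exponentially little information (Theorem 3.2). For a code tuned to $p$ and $\varepsilon$, this persists up to dimension $2^{(h(p)-\varepsilon)M}$ (Theorem 3.3). Error-free ranking has the same exponent (Theorem 3.6). No bound on the norms of the embeddings or on the temperature is assumed.

**Constructive contributions.** For any finite source, a shared model needs only about $2^{(h(p)+\varepsilon)M}$ times the dimension of its hardest pattern (Theorem 3.4), so the exponent $h(p)$ is exact. We also show how to avoid the cost. On the tuned source, telling the encoders $t$ bits about the pattern saves a factor $2^t$ in dimension, to first order in the exponent, and no more (Corollary 3.5).

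The lower bounds are asymptotic in $M$. Those on the loss concern the population objective with independently drawn negatives, evaluated on incomplete samples. They are compatible with the missing-data experiment in [2], which has three modalities and is tested on complete samples.

## 2 Background and motivation

We first recall the Symile objective with missing modalities, and then give a small example of the difficulty. Logarithms are natural, except that $h(p)=-p\log_2p-(1-p)\log_2(1-p)$.

### 2.1 Contrastive learning with missing modalities

A *source* is a distribution of finite-valued query modalities $x_1,\dots,x_M$ and a target $y$. Each of the $M+1$ modalities is replaced by the token $\bot$ with probability $p\in(0,1)$, independently of everything else. The *pattern* $S\subseteq[M]$ is the set of missing query modalities. It has law $\mu(S)=p^{|S|}(1-p)^{M-|S|}$.

Write $X=(a,y)$ for the masked tuple, where $a$ is the masked query. Let $P$ be the law of $X$, let $Q$ be the product of its $M+1$ marginals, and let $r=P/Q$.

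An *anchor* $A$ is either one masked modality or the whole query $a$. Draw a positive $X_1\sim P$ and independent negatives $X_2,\dots,X_N\sim Q(\cdot\mid A=A(X_1))$. The objective of a scoring function $g$ is

$$
J_N(g)=\log N+\mathbb E\log\frac{\exp g(X_1)}{\sum_{j=1}^N\exp g(X_j)},\qquad J_N^*=\sup_g J_N(g).
$$

The Symile loss is $\log N-J_N(g)$, averaged over the single-modality anchors. The anchor $A=a$ gives the InfoNCE loss [3] for retrieving the target. A constant score has $J_N=0$. **All of our bounds on $J_N$ hold for every anchor.**

An *MIP of dimension $D$* is a scoring function

$$
g(X)=\frac1\tau\sum_{l=1}^D f_{0,l}(y)\prod_{i=1}^M f_{i,l}(x_i),
$$

where the encoders are arbitrary real functions that also accept $\bot$. Unit norms can be enforced by rescaling $\tau$ and adding one private coordinate per modality.

Our lower bounds apply to a larger class. We say that $g$ has *rank at most $D$* if

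$$
g(a,y)=\langle\phi(a),\psi(y)\rangle
$$

for arbitrary maps $\phi,\psi$ into $\mathbb R^D$. This allows fusion of the query, imputation of its missing entries, and a different weight vector or temperature for every pattern.

To measure upper bounds we use the *gap*

$$
\Delta(g)=\mathbb E_Q\big[r\log r-rg-r+e^g\big],
$$

which is the slack in the variational bound of Nguyen, Wainwright and Jordan [4]. Appendix A shows that $J_N^*-J_N(g)\le\Delta(g)$ for every $N$. The gap of a scoring function on a fixed, fully observed subset of the modalities is defined in the same way.

### 2.2 A simple problem with two parity checks

Let $x_1,x_2,x_3$ be independent fair bits, and let $y=(x_1\oplus x_2,\;x_2\oplus x_3)$. With complete data, two MIP coordinates identify the correct target:

$$
(-1)^{y_1+x_1+x_2}+(-1)^{y_2+x_2+x_3}.
$$

If $x_1$ is missing, its token can switch off the first coordinate, and the second remains useful. The case of $x_3$ is symmetric.

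**Failure analysis.** If $x_2$ is missing, both coordinates become useless, although the relation $y_1\oplus y_2=x_1\oplus x_3$ survives. Testing it calls for the feature $(-1)^{y_1+y_2}$, which is not a linear combination of the two features that the target encoder already provides. With more modalities, different patterns call for exponentially many such features. We will show that no choice of real-valued encoders can compress them.

## 3 The dimension cost of missing modalities

Fix an integer $m\ge1$, a redundancy $\sigma\in(p,1)$ and a mismatch rate $\kappa\in(0,\tfrac12]$. Put $s=\lceil\sigma M\rceil$ and $n=ms$. Given $H=[H_1,\dots,H_M]$ with $H_i\in\mathbb F_2^{n\times m}$, the *coded XOR source* is

$$
x_i\overset{\text{iid}}\sim\text{Uniform}(\mathbb F_2^m),\qquad
y=\begin{cases}Hx=\sum_iH_ix_i&\text{with probability }1-\kappa,\\ \text{an independent uniform vector}&\text{with probability }\kappa.\end{cases}
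$$

A target is *consistent* with a masked query if it equals $Hx$ for some completion $x$ of that query.

Below, "for almost every $H$" means with probability $1-o(1)$ over a uniformly random $H$ as $M\to\infty$. The encoders may depend on $H$. Constants may depend on the fixed parameters, but never on $M$ or $N$.

### 3.1 Every pattern is easy on its own

**Theorem 3.1 (Individual Patterns).** *Fix $m\ge1$, $0<p<\sigma<1$ and $\kappa\in(0,\frac12]$. There is $c>0$ such that, for almost every $H$:*

*(a) For every $\eta\in(0,1]$, every subset of the modalities has an MIP of dimension $D_0=O(M^2/\eta)$ with gap at most $\eta$.*

*(b) On the masked source, for $2\le N\le2^{cM}$,*

$$
J_N^*\ge(1-p)(1-\kappa)\log N-\kappa\log(1/\kappa)-2^{-cM}.
$$

The proof is in Appendix B. Part (b) says that masking leaves ample information: the optimal score earns almost $\log N$ whenever the target is present and correctly matched. That score is also cheap to compute, since Gaussian elimination decides consistency.

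### 3.2 An exponential lower bound for shared models

**Theorem 3.2 (Exponential Dimension).** *Fix $m\ge1$, $0<p<\sigma<1$ and $\kappa\in(0,\frac12]$. There is $c>0$ such that, for almost every $H$, every scoring function of rank at most $2^{cM}$ satisfies*

$$
J_N(g)\le2^{-cM}\qquad\text{for all }N\ge2.
$$

The theorem covers binary query modalities and arbitrarily small fixed missing rates.

The main obstacle is that the scores are unbounded, so a small normalized correlation between $g$ and $r$ does not control the loss. In Appendix C we construct a reweighting of each batch that is nearly uniform, yet gives $g$ exactly the same expected value as the true posterior weights do. The cancellation is exact, so the size of $g$ plays no role. Appendix D applies this construction to prove the theorem.

### 3.3 The exact exponent

**Theorem 3.3 (One Model per Pattern Is Necessary).** *For every $p\in(0,1)$ and $\varepsilon\in(0,h(p))$, there are $m\ge1$ and $\sigma\in(p,1)$ with the following property. For every $\kappa\in(0,\frac12]$ there is $c>0$ such that, for almost every $H$, every scoring function of rank at most $2^{(h(p)-\varepsilon)M}$ satisfies*

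$$
J_N(g)\le2^{-cM}\qquad\text{for all }N\ge2.
$$

The proof, in Appendix E, takes $\sigma$ slightly above $p$. The checks that survive any bounded number of well-separated patterns are then independent. At $p=\frac12$, one of the rates used in [2], the bound is $2^{(1-\varepsilon)M}$.

**Theorem 3.4 (One Model per Pattern Is Sufficient).** *For every $p\in(0,1)$ and $\varepsilon>0$ there is $c>0$ with the following property. Consider any finite source, and let $\mathbf{TC}$ be its complete-data total correlation. Suppose that every nonempty subset of its modalities has an MIP of dimension $D_0$ with gap at most $\eta$. Then the masked source has an MIP of dimension at most $2^{(h(p)+\varepsilon)M+1}D_0$ with gap at most $\eta+2^{1-cM}\,\mathbf{TC}$.*

The proof is in Appendix B. The coded XOR source has $\mathbf{TC}=O(M)$. On the source of Theorem 3.3, the best objective therefore rises from exponentially small to nearly optimal as $M^{-1}\log_2D$ goes from $h(p)-\varepsilon$ to any constant above $h(p)$.

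### 3.4 Telling the encoders what is missing

Suppose that every encoder also receives a $t$-bit summary $\nu(S)$ of the pattern of the tuple being scored. Symile corresponds to $t=0$.

**Corollary 3.5 (Dimension Versus Side Information).** *Take the source of Theorem 3.3, and take $D_0$ and $\eta$ as in Theorem 3.1. For some $c>0$ and almost every $H$:*

*(a) If $2^tD\le2^{(h(p)-\varepsilon)M}$, then every summary and every MIP of dimension $D$ that uses it have $J_N\le2^{-cM}$.*

*(b) If $2^t\lfloor D/D_0\rfloor\ge2^{(h(p)+\varepsilon)M}$, then some summary and some MIP of dimension $D$ have gap at most $\eta+2^{-cM}$.*

The proof is in Appendix B. Giving the pattern to the encoders restores polynomial dimension. The price is that candidates can no longer be embedded once for all queries.

### 3.5 Zero-shot ranking

Zero-shot retrieval uses only the order of the scores. Call $g$ *exact on $S$* if, for every query with pattern $S$, it scores each consistent target in $\mathbb F_2^n$ strictly above each inconsistent one. This notion does not involve $\kappa$. For any one pattern, summing a basis of the surviving checks gives an exact MIP of dimension at most $n$.

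**Theorem 3.6 (Error-Free Ranking).** *Take $p,\varepsilon,m,\sigma$ as in Theorem 3.3. There is $c>0$ such that, for almost every $H$, every scoring function of rank at most $2^{(h(p)-\varepsilon)M}$ satisfies*

$$
\mu\{S: g\text{ is exact on }S\}\le2^{-cM}.
$$

The proof is in Appendix F.

## 4 Related work

**Expressivity of multimodal contrastive models.** Stuart and Wolf [5] prove universal approximation for a weighted MIP, and give a two-modality example in which too small a dimension fails. Our lower bounds apply to their architecture. Rheude et al. [6] study how one unreliable or missing modality distorts the MIP, and propose a gate that depends on the candidate. Such gates are not covered by our bounds, because the resulting score need not have low rank. To our knowledge, no earlier work bounds from below the dimension cost of missing-modality tokens.

**Prediction with missing values.** Fitting one submodel per pattern is an established strategy [7]. Le Morvan et al. [8] show that a linear model with missing covariates can have exponentially many Bayes submodels. Ayme et al. [9] give statistical rates that depend on the distribution of patterns. Those works concern the form and estimation of predictors. Our obstruction persists with unlimited data, even though the optimal score can be computed in polynomial time.

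The closest earlier phenomenon is in coding theory. Schwartz and Vardy [10] show that a fixed list of parity checks may have to be exponentially long to serve all erasure patterns. This corresponds to an MIP whose coordinates are all parity checks. We allow arbitrary real features, and rule out even a small average gain.

**Lower bounds on embedding dimension.** Sign-rank and margin have been used to study exact retrieval [11, 12]. Kamath, Montasser and Srebro [13] give spectral lower bounds on dimension for the squared loss. Malykhin [14] proves that independent and lacunary systems resist low-dimensional approximation in $L_p$ norms, which is the principle behind our use of high moments. Forster's spectral bound [15] gives dimension $\sqrt R$ for $R$ orthogonal sign patterns. Reaching the exponent $h(p)$ requires avoiding that square root.

We use three existing tools. The first is Lewis's change of basis [16], with the associated projection as used in $\ell_1$ row sampling [17]. The second is Forster's change of basis [15]. The third is the generic-intersection viewpoint of higher-order MDS codes [18], for which we prove the version we need directly.

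## 5 Conclusion

A missing-modality token lets one Symile model accept every pattern of missingness. In the worst case, modeling those patterns costs the same exponential factor in dimension as keeping a separate model for each typical one. Stronger encoders, query fusion, lower temperatures and more negatives do not reduce this exponent. Informing the target encoder of the pattern does.

**Future work.** (1) We bound the loss and error-free ranking, but not average top-1 accuracy. (2) Our proofs use independent negatives, and do not cover the in-batch permutation approximations of [2]. (3) When $p$ is well below $\sigma$, Theorem 3.2 gives a positive exponent, whose exact value remains open.

## A Properties of the objective and the source

### A.1 A symmetric form of the objective

From now on, an unmarked expectation over tuples means that $A\sim Q$ and that the tuples are independent draws from $Q(\cdot\mid A)$. Write $r_j=r(X_j)$ and $g_j=g(X_j)$, and let a bar denote an average over $j\in[N]$.

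The batch in Section 2.1 has density $r_1$ with respect to this exchangeable law. Symmetrizing gives

$$
J_N(g)=\mathbb E\big[\overline{rg}-\bar r\log\overline{e^g}\big].\tag{1}
$$

By the log-sum inequality, $J_N^*\le\mathbb E[\overline{r\log r}-\bar r\log\bar r]$. Since $\bar r\log(\bar r/\overline{e^g})\ge\bar r-\overline{e^g}$, it follows that

$$
J_N^*-J_N(g)\le\mathbb E\big[\overline{r\log r}-\overline{rg}-\bar r\log(\bar r/\overline{e^g})\big]\le\Delta(g).
$$

### A.2 The likelihood ratio of the coded XOR source

The matrix $H$ fails to be surjective with probability at most $2^{n-mM}=o(1)$. We assume throughout that it is surjective, so the unmasked target is uniform.

It is convenient to fill in missing query entries with independent uniform dummy values. Thus we write $a=(x,S)$. Under $Q$, the variables $x$, $S$ and $y$ are independent, with $x$ uniform and $S\sim\mu$. We set $P=rQ$ on this larger space, and let the query anchor be $(x,S)$. Since $r$ and $g$ ignore the dummy values, $J_N$ is unchanged.

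Let $W_S$ be the span of the columns of $(H_i)_{i\in S}$. Let $U_S=W_S^\perp$ be the space of surviving checks, and let $k_S=\dim U_S\ge m(s-|S|)$. Define

$$
\xi_S(z)=2^{k_S}\mathbf 1[z\in W_S]-1=\sum_{u\in U_S\setminus\{0\}}(-1)^{u\cdot z}.
$$

Given the observed query entries, a correctly matched target is uniform on a coset of $W_S$. Therefore $r(a,\bot)=1$, and for $y\ne\bot$,

$$
r(x,S,y)=1+(1-\kappa)\,\xi_S(y+Hx).\tag{2}
$$

When $y\neq\bot$, the vector $y+Hx$ is uniform under $Q$, conditionally on either $a$ or $y$. Hence

$$
\kappa\le r\le2^n,\qquad\mathbb E_Q[r\mid a]=\mathbb E_Q[r\mid y]=1.\tag{3}
$$

In particular, $\mathbb E_Q[r\mid A]=1$ for every anchor.

## B Upper bounds

**Proof of Theorem 3.1(a).** If the subset excludes $y$, its modalities are independent and $g=0$ has zero gap. Otherwise let $S$ be the set of excluded query modalities, and put $z=y+Hx$. By (2),

$$
\log r=\log\kappa+b\,\mathbf 1[z\in W_S],\qquad 0<b\le\log(2^n/\kappa)=O(M).
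$$

Let $\ell=\lceil b^2/\eta\rceil$. Draw $u_1,\dots,u_\ell$ independently and uniformly from $U_S$, and set

$$
g=\log\kappa+\frac b\ell\sum_{j=1}^{\ell}(-1)^{u_j\cdot y}\prod_{i\notin S}(-1)^{u_j\cdot H_ix_i}.
$$

This is an MIP of dimension $\ell+1$, and its $j$th sign equals $(-1)^{u_j\cdot z}$.

If $z\in W_S$, then $g=\log r$ and the integrand of $\Delta$ vanishes. If $z\notin W_S$, then $r=\kappa$ and the signs are independent and fair. The expected integrand is then

$$
\kappa\big(\cosh(b/\ell)^\ell-1\big)\le e^{b^2/(2\ell)}-1\le\eta.
$$

So some choice of the $u_j$ has gap at most $\eta$. ∎

**Proof of Theorem 3.1(b).** Jensen's inequality over the negatives, together with (3), gives

$$
J_N(\log r)\ge\mathbb E_P\log\frac{Nr}{r+N-1}.
$$

The integrand is at least $\log\min(r,1)$. It is negative only on inconsistent tuples, where $r=\kappa$. These have $P$-probability at most $\kappa$, so they contribute at least $-\kappa\log(1/\kappa)$.

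Now consider the event that the target is present and consistent and that $|S|\le(p+\sigma)M/2$. By Hoeffding's inequality, it has $P$-probability at least $(1-p)(1-\kappa)(1-e^{-(\sigma-p)^2M/2})$. On this event $r\ge2^{(\sigma-p)M/2-1}$, and the integrand is at least $\log N-N/r$. The claim follows for small enough $c$. ∎

**Proof of Theorem 3.4.** Choose $0<\gamma<1-p$ with $\gamma|\log_2\frac p{1-p}|\le\varepsilon$. Call $S$ typical if $\big||S|-pM\big|\le\gamma M$. We have

$$
-\log_2\mu(S)=Mh(p)+(|S|-pM)\log_2\tfrac{1-p}p,\tag{4}
$$

so there are at most $2^{(h(p)+\varepsilon)M}$ typical patterns. The others have total probability at most $2e^{-2\gamma^2M}$.

Allocate a block of $D_0$ coordinates to each typical pattern and each status of the target, present or missing. Within a block:

- a modality that should be present uses its encoder for that subset, and maps $\bot$ to zero;
- a modality that should be missing maps $\bot$ to the all-ones vector, and all other values to zero.

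Absorb each temperature into an encoder. A block then vanishes unless exactly its subset is observed.

Conditionally on the observed subset, $Q$ is the product of that subset's marginals and $r$ is its likelihood ratio. The conditional gap is therefore at most $\eta$ for typical patterns. For the other patterns $g=0$, and the conditional gap is the total correlation of the observed subset, which is at most $\mathbf{TC}$. Averaging proves the theorem. ∎

**Proof of Corollary 3.5.** A score $\langle\phi(a),\psi(y,\nu(S))\rangle$ equals

$$
\sum_{j\in\{0,1\}^t}\big\langle\mathbf 1[\nu(S)=j]\,\phi(a),\ \psi(y,j)\big\rangle .
$$

It has rank at most $2^tD$, so (a) follows from Theorem 3.3.

For (b), divide the typical patterns into $2^t$ groups of size at most $\lfloor D/D_0\rfloor$. Let $\nu(S)$ name the group of $S$, choosing arbitrarily for atypical $S$. Given the summary, the encoders use the blocks above for that group only. No block is needed for a missing target, since $g=0$ then has zero gap. Finally, $\mathbf{TC}\le n\log2$. ∎

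## C A bound for scores of unrestricted size

Put $L=1+\log(2^n/\kappa)=O(M)$. Let $X,X'$ be two draws from $Q$ that share an anchor, and let a prime denote evaluation at $X'$.

**Lemma C.1 (Batch Reweighting).** *Let $F$ be a function on pairs that share an anchor, such that*

$$
F(X,X')=-F(X',X),\qquad F(X,X')\le r(X),\qquad\mathbb E[F(X,X')g(X)]=0.
$$

*Then $J_N(g)\le L\,\mathbb E|r-r'-F|$ for all $N$.*

*Proof.* Set $w_j=r_j-\frac1N\sum_kF(X_j,X_k)$. The first two conditions give $0\le w_j\le r_j+\bar r$ and $\bar w=\bar r$. The Gibbs variational inequality, applied to the probability vector $w_j/(N\bar r)$, reads

$$
\bar r\log\overline{e^g}\ge\overline{wg}-\overline{w\log(w/\bar r)}.
$$

Substituting into (1) gives

$$
J_N(g)\le\mathbb E\,\overline{(r-w)g}+\mathbb E\,\overline{w\log(w/\bar r)}.
$$

The first term is zero, by the third condition and $F(X,X)=0$.

For $0\le t\le e^L$ we have $t\log t-t+1\le L|t-1|$. Indeed, the left side is at most $1-t$ when $t\le1$, and at most $(t-1)\log t$ when $t\ge1$. The numbers $w_j/\bar r$ average to $1$ and are at most $2^{n+1}/\kappa\le e^L$. So the second term is at most $L\,\mathbb E\,\overline{|w-\bar r|}$.

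Finally, $w_j-\bar r=\frac1N\sum_k\big(r_j-r_k-F(X_j,X_k)\big)$, and the triangle inequality finishes the proof. ∎

The next lemma is due to Lewis [16]. We include its short proof.

**Lemma C.2 (Lewis Basis).** *Let $V$ be a $d$-dimensional space of functions, containing the constants, on a finite probability space with full support. There is a nowhere-zero map $v$ into $\mathbb R^d$ whose coordinates form a basis of $V$ and which satisfies, with $\hat v=v/\|v\|$,*

$$
\mathbb E\|v\|=1,\qquad\mathbb E[v\hat v^\top]=I/d.\tag{5}
$$

*Proof.* Take any basis $v_0$. It vanishes nowhere because $1\in V$. The map $B\mapsto\mathbb E\|Bv_0\|$ is a norm on $d\times d$ matrices. Let $B$ maximize the determinant on its unit ball, and put $v=Bv_0$. Then $B$ is invertible and $\mathbb E\|v\|=1$. The scale-invariant function $C\mapsto\log\det C-d\log\mathbb E\|Cv\|$ has a local maximum at $I$. Its gradient there, $I-d\,\mathbb E[v\hat v^\top]$, must vanish. ∎

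**The construction.** Fix an anchor and a score $g=\langle\phi,\psi\rangle$ of rank at most $D$. Fix a set $\mathcal T$ of patterns, and numbers $\delta>0$ and $0<\beta\le\kappa/2$. Let $q$ be a conditioning variable, equal either to $x$ or to a constant.

For each value of $q$, consider the queries $a$ with that value, under their conditional law. Let $V_q$ be the span of $1,\phi_1,\dots,\phi_D$ on these queries. If the anchor is one query modality, also include the products of these functions with the indicators of its $2^m+1$ values. Then

$$
d_q:=\dim V_q\le d:=(2^m+1)(D+1).
$$

Let $v$ be a Lewis basis of $V_q$, and define

$$
\begin{aligned}
G&=\{a:\ S\in\mathcal T,\ \|v(a)\|\le1/\delta\},\\
Z(q,y)&=\mathbb E_a\big[\mathbf 1_G(a)\,v(a)\,(r(a,y)-1)\ \big|\ q\big],\\
\pi(a,y)&=d_q\,\langle\hat v(a),Z(q,y)\rangle,\\
Y&=\{(q,y):\ |\pi(a,y)|\le\beta\text{ for all }a\text{ with this value of }q\}.
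\end{aligned}
$$

Let $\mathcal B$ be the event that $a\notin G$ or $(q,y)\notin Y$. By Markov's inequality,

$$
Q(\|v\|>1/\delta)\le\delta.\tag{6}
$$

**Lemma C.3 (Low-Rank Bound).** *For all $N$, we have $J_N(g)\le2L\,\big(P(\mathcal B)+Q(\mathcal B)+\beta\big)$.*

*Proof.* By (5), $\mathbb E_a[v(a)\pi(a,y)\mid q]=Z(q,y)$. So the residual

$$
R=\mathbf 1_Y\big(\mathbf 1_G(r-1)-\pi\big)
$$

satisfies

$$
\mathbb E_a[R(a,y)f(a)\mid q]=0\qquad\text{for every }y\text{ and every }f\in V_q.\tag{7}
$$

Put $\chi=\mathbf 1_G\mathbf 1_Y$. Let $\theta=\chi$ for a single-modality anchor, and $\theta=\mathbf 1_Y$ for the query anchor. Define the antisymmetric function

$$
F=R\,\theta'-R'\,\theta.
$$

*Cancellation for a single-modality anchor.* We have $\mathbb E[R\mid A]=\mathbb E[Rg\mid A]=0$. If $A=y$, this is (7) with $f=1$ and $f=g(\cdot,y)$. If $A$ is a query modality, multiply these two functions by the indicator of each value of $A$, apply (7), and average over $y$. Conditional independence then gives

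$$
\mathbb E[Fg\mid A]=\mathbb E[Rg\mid A]\,\mathbb E[\theta\mid A]-\mathbb E[R\mid A]\,\mathbb E[\theta g\mid A]=0.
$$

*Cancellation for the query anchor.* Here $X=(a,y)$ and $X'=(a,y')$. Condition on $(q,y,y')$, which fixes $\theta$ and $\theta'$. By (7), both $R(\cdot,y)$ and $R(\cdot,y')$ are orthogonal to $g(\cdot,y)$. So again $\mathbb E[Fg]=0$.

*Size.* In the second case $\mathbf 1_G'=\mathbf 1_G$. Hence in both cases

$$
F=\chi\chi'(r-r')-\mathbf 1_Y\,\pi\,\theta'+\mathbf 1_Y'\,\pi'\,\theta .
$$

The last two terms each have absolute value at most $\beta$. If $\chi\chi'=1$, then $F\le r-\kappa+2\beta\le r$. Otherwise $F\le2\beta\le\kappa\le r$. Thus Lemma C.1 applies. By (3),

$$
\mathbb E|r-r'-F|\le\mathbb E\big[(\mathbf 1_{\mathcal B}+\mathbf 1_{\mathcal B}')(r+r')\big]+2\beta=2P(\mathcal B)+2Q(\mathcal B)+2\beta.\qquad∎
$$

## D Exponential dimension

**Proof of Theorem 3.2.** We first show that each check rarely survives, by the usual Gilbert–Varshamov argument. Choose $\omega\in(\frac12,1)$ so close to $1$ that $m(\omega-\sigma)>h(\omega)$.

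For fixed $u\ne0$, the blocks $u^\top H_i$ are independent and uniform. At least $\omega M$ of them vanish with probability at most $2^{(h(\omega)-m\omega)M}$. There are fewer than $2^{m\sigma M+m}$ choices of $u$. So for almost every $H$, every $u\neq0$ has more than $(1-\omega)M$ nonzero blocks.

We have $u\in U_S$ only if $S$ avoids all of these blocks. Therefore

$$
\mu\{S:u\in U_S\}\le\rho^2:=(1-p)^{(1-\omega)M}\qquad(u\ne0).
$$

Let $f$ be any function of $a$, and let $\hat f_S$ be the Fourier transform of $f(\cdot,S)$. By (2), for $y\ne\bot$,

$$
\mathbb E_a[f\,(r-1)]=(1-\kappa)\sum_{u\ne0}(-1)^{u\cdot y}\sum_{S:\,u\in U_S}\mu(S)\hat f_S(H^\top u).
$$

For $y=\bot$ the left side is zero. Apply Parseval's identity in $y$ and Cauchy–Schwarz in $S$. Then apply Parseval's identity in $x$, using that $H^\top$ is injective. This gives

$$
\mathbb E_y\big(\mathbb E_a[f\,(r-1)]\big)^2\le\rho^2\sum_S\mu(S)\sum_{u\ne0}\hat f_S(H^\top u)^2\le\rho^2\,\mathbb Ef^2.\tag{8}
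$$

Use the construction of Appendix C with $q$ constant and $\mathcal T$ the set of all patterns. Applying (8) to each coordinate of $\mathbf 1_Gv$ gives

$$
\mathbb E\|Z\|^2\le\rho^2\,\mathbb E[\mathbf 1_G\|v\|^2]\le\rho^2/\delta.
$$

Since $|\pi|\le d\|Z\|$, Markov's inequality gives $Q(Y^c)\le d^2\rho^2/(\delta\beta^2)$.

Suppose that $D\le\rho^{-1/2}$, and take $\delta=\beta=(d\rho)^{2/5}=O(\rho^{1/5})$. This is at most $\kappa/2$ for large $M$. Then $Q(Y^c)\le\delta$, and $Q(G^c)\le\delta$ by (6).

Here $G$ depends only on $a$, and $Y$ only on $y$. By (3), the same two bounds hold under $P$. Lemma C.3 now gives

$$
J_N(g)\le10L\,(d\rho)^{2/5}=O(M\rho^{1/5}).
$$

Since $\rho$ is exponentially small in $M$, the theorem follows. ∎

## E The exact exponent

Write $h=h(p)$ and $\zeta=\varepsilon/12$. Choose the following constants in order:

- $\lambda\in(0,\frac12)$ with $h(\lambda)\le\zeta$;
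- an even integer $K\ge1/\zeta$;
- $m=\lceil8K/\lambda\rceil$;
- $\gamma>0$ with $16K\gamma\le\lambda$, $\ 4m\gamma\le\zeta$, $\ \gamma|\log_2\frac p{1-p}|\le\zeta$ and $p+2\gamma<1$.

Set $\sigma=p+2\gamma$. Let $\mathcal T_0$ be the set of patterns with $\big||S|-pM\big|\le\gamma M$. For large $M$, these satisfy

$$
\gamma M\le s-|S|\le4\gamma M.
$$

Let $\mathcal T$ consist of those $S\in\mathcal T_0$ for which the $m|S|$ columns of $(H_i)_{i\in S}$ are linearly independent. For $S\in\mathcal T$ we have $k_S=m(s-|S|)$. Together with (4), this gives

$$
1\le k_S\le\zeta M,\qquad\mu(S)\le\alpha:=2^{-(h-\zeta)M}.\tag{9}
$$

**Lemma E.1 (Near-Independence of Patterns).** *For almost every $H$, we have $\mu(\mathcal T^c)\le2e^{-2\gamma^2M}+2^{-\gamma M/2}$. Moreover, for uniform $z\in\mathbb F_2^n$ and all $t\in\mathbb R^{\mathcal T}$,*

$$
\Big(\mathbb E_z\Big|\sum_{S\in\mathcal T}t_S\,\xi_S(z)\Big|^K\Big)^{1/K}\le\Lambda\|t\|_2,\qquad\Lambda:=\sqrt K\,2^{3\zeta M/2}.\tag{10}
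$$

*Proof.* For $S\in\mathcal T_0$, the columns are dependent with probability at most $2^{m|S|-n}\le2^{-\gamma M}$. Markov's and Hoeffding's inequalities give the first claim.

*Step 1: separated patterns have independent checks.* Fix $2\le j\le K$ and patterns $S_1,\dots,S_j\in\mathcal T_0$ at pairwise Hamming distance greater than $\lambda M$. Call $(u_1,\dots,u_j)$ a *circuit* if these vectors sum to zero and any $j-1$ of them are linearly independent. There are at most $2^{n(j-1)}$ circuits.

Fix a circuit. The event that $u_l\in U_{S_l}$ for all $l$ requires each column of $H_i$ to be orthogonal to the family $(u_l:i\in S_l)$. The rank of this family is the number of $l$ with $i\in S_l$, minus one if $i$ lies in every $S_l$. So the event has probability

$$
2^{-m\left(\sum_l|S_l|-|\bigcap_lS_l|\right)}.
$$

The probability that it holds for some circuit is thus at most $2^{m\Gamma}$, where

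$$
\Gamma=\sum_{l=1}^j(s-|S_l|)-\Big(s-\Big|\bigcap_lS_l\Big|\Big)\le4K\gamma M-\frac{\lambda M}2\le-\frac{\lambda M}4.
$$

Here we used $|S_1\cap S_2|=\frac12(|S_1|+|S_2|-|S_1\triangle S_2|)\le s-\lambda M/2$. By the choice of $m$, we have $2^{m\Gamma}\le2^{-2KM}$. There are at most $K2^{KM}$ tuples of patterns, so for almost every $H$ no such circuit exists.

A nontrivial relation among the spaces $U_{S_l}$ would contain a circuit: discard its zero terms and take a minimal dependent subfamily. Hence the check spaces of any $K$ or fewer separated patterns form a direct sum. The restrictions of $u\mapsto u\cdot z$ to these spaces are then independent, and so are the corresponding variables $\xi_S(z)$.

*Step 2: coloring.* A Hamming ball of radius $\lambda M$ has at most $2^{h(\lambda)M}\le2^{\zeta M}$ points. Greedy coloring therefore divides $\mathcal T$ into at most $2^{\zeta M}$ classes of pairwise separated patterns.

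Within a class, the $\xi_S$ are $K$-wise independent, have mean zero, and are bounded by $2^{\zeta M}$. Since $K$ is even, the $K$th absolute moment of a linear combination is the same as under full independence. A mean-zero variable bounded by $B$ is dominated in the convex order by $B$ times a fair sign. Khintchine's inequality therefore bounds the $L_K$ norm of the sum over a class $\mathcal C$ by $\sqrt K\,2^{\zeta M}\|t_{\mathcal C}\|_2$. Summing over classes and applying Cauchy–Schwarz gives (10). ∎

**Proof of Theorem 3.3.** Use the construction of Appendix C with this $\mathcal T$ and with

$$
q=x,\qquad\delta=2^{-2\zeta M},\qquad\beta=2^{-\zeta M}.
$$

For large $M$ we have $\beta\le\kappa/2$. The rank assumption gives $d\le C\,2^{(h-12\zeta)M}$, where $C=2(2^m+1)$.

Fix $x$ and any pattern $S$, and suppress $x$ in the arguments of $v$. We have $\pi(x,S,\bot)=0$. For $y\ne\bot$,

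$$
\pi(x,S,y)=(1-\kappa)\sum_{S'\in\mathcal T}t_{S'}\,\xi_{S'}(y+Hx),\qquad t_{S'}=d_x\,\mu(S')\,\mathbf 1_G(x,S')\,\langle\hat v(S),v(S')\rangle.
$$

On $G$ we have $\mu(S')\le\alpha$ and $\delta\|v(S')\|\le1$. So by (5),

$$
\|t\|_2^2\le\frac{d_x^2\,\alpha}{\delta}\sum_{S'}\mu(S')\frac{\langle\hat v(S),v(S')\rangle^2}{\|v(S')\|}=\frac{d_x\,\alpha}\delta\le C\,2^{-9\zeta M}.
$$

Thus $\Lambda\|t\|_2/\beta\le\sqrt{KC}\,2^{-2\zeta M}$. Apply (10) and Markov's inequality, take a union bound over the $2^M$ patterns $S$, and average over $x$. For large $M$ this gives

$$
Q(Y^c)\le2^M(KC)^{K/2}\,2^{-2\zeta KM}\le(KC)^{K/2}\,2^{-M}\le\delta .
$$

Together with (6), we obtain $Q(\mathcal B\cap\{S\in\mathcal T\})\le2\delta$. When $S\in\mathcal T$, we have $r\le2^{\zeta M}$ by (2) and (9). The pattern has law $\mu$ under both $P$ and $Q$, so

$$
P(\mathcal B),\ Q(\mathcal B)\le\mu(\mathcal T^c)+2\cdot2^{-\zeta M}.
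$$

Lemma C.3 gives

$$
J_N(g)\le2L\big(2\mu(\mathcal T^c)+5\cdot2^{-\zeta M}\big).
$$

By Lemma E.1 and $L=O(M)$, this is exponentially small, uniformly in $g$ and $N$. ∎

## F Error-free ranking

We use the following theorem of Forster [15]. Let $\mathcal F$ index a finite family of at least $d$ vectors in $\mathbb R^d$, any $d$ of which are linearly independent. Then there is an invertible linear map after which the normalized vectors $v_S$ satisfy

$$
\sum_{S\in\mathcal F}v_Sv_S^\top=\frac{|\mathcal F|}d\,I.\tag{11}
$$

**Proof of Theorem 3.6.** Keep the constants of Appendix E, and let $H$ satisfy Lemma E.1. Let $g$ have rank at most $D\le 2^{(h-12\zeta)M}$, and now put $d=D+1$. Let $\mathcal F$ be the set of $S\in\mathcal T$ on which $g$ is exact. We claim that

$$
|\mathcal F|\le K\,d\,2^{5\zeta M}.\tag{12}
$$

We may assume that $|\mathcal F|\ge d$.

For each $S\in\mathcal F$, take the query with pattern $S$ and $x=0$. Its consistent targets form the proper subspace $W_S$. Subtracting a separating threshold from its scores costs one extra coordinate. We obtain vectors $v_S,b_y\in\mathbb R^d$ with

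$$
\xi_S(y)\,\langle v_S,b_y\rangle>0\qquad(S\in\mathcal F,\ y\in\mathbb F_2^n).
$$

These are finitely many strict inequalities, so we may perturb the $v_S$ into general position. Apply Forster's map to the $v_S$ and its inverse transpose to the $b_y$. After normalizing, the inequalities still hold, and the $v_S$ are unit vectors satisfying (11).

Define

$$
\pi_S(y)=\frac d{|\mathcal F|}\sum_{S'\in\mathcal F}\langle v_S,v_{S'}\rangle\,\xi_{S'}(y).
$$

By (11), $\sum_S\pi_S(y)v_S=\sum_S\xi_S(y)v_S$. Hence

$$
\sum_{S\in\mathcal F}\big(\xi_S(y)-\pi_S(y)\big)\langle v_S,b_y\rangle=0.
$$

Since $k_S\ge1$, we have $|\xi_S(y)|\ge1$. If every $|\pi_S(y)|$ were less than $1$, every term in this sum would be positive. So $\max_S|\pi_S(y)|\ge1$ for every $y$.

By (11) again, the coefficients in the definition of $\pi_S$ have squared norm $d/|\mathcal F|$. Then (10) gives

$$
1\le\sum_{S\in\mathcal F}\mathbb E_y|\pi_S(y)|^K\le2^M\Big(\Lambda\sqrt{d/|\mathcal F|}\Big)^K.
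$$

Thus $|\mathcal F|\le d\Lambda^22^{2M/K}$, which proves (12).

Finally, (9) and (12) give $\mu(\mathcal F)\le\alpha|\mathcal F|\le2K\,2^{-6\zeta M}$. Adding the exponentially small $\mu(\mathcal T^c)$ completes the proof. ∎
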